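# Multi-Parameter Contraction of Information-Theoretic Density Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Relative Entropy Adaptive Density (READY) update of van Os (2023) contracts globally toward the pseudo-true density if several parameters vary over time. For one parameter, contraction is known for every penalty $\rho$; the multi-parameter case was left open. Let $\kappa$ be the condition number of the log density. In every dimension above one, we show that contraction is guaranteed exactly when $\rho$ lies below an explicit critical value, which is infinite if and only if $\kappa\le3$. Mean-square stability is guaranteed for all penalties if and only if $\kappa\le3+2\sqrt2$. Above this value, even a correctly specified filter can diverge. Location and exponential families contract without a restriction on $\kappa$. Furthermore, we reduce the noise term from order $\rho^{-1}$ to the optimal order $\rho^{-2}$, which strengthens the known result even for one parameter.

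## 1 Introduction

Economic time series often change in several respects at once, so a density filter has to move several parameters jointly. The READY update of van Os (2023) does so with a single tuning constant. It balances the fit of the newest observation against $\rho$ times a Kullback-Leibler divergence (KLD) from the predicted density.

The main guarantee for this update is Theorem 1 of that paper. For a strongly concave and smooth log density, the expected KLD from the pseudo-truth contracts linearly outside a noise-dominated region (NDR), whatever the value of $\rho$. This result has two limitations. It covers only one time-varying parameter, with the general case left as an open problem. Moreover, its NDR does not shrink when the filter is made more persistent.

We resolve the multi-parameter problem. Under curvature bounds with ratio $\kappa$, the guarantee extends to $K\ge2$ parameters if and only if $\rho<\rho_c(\kappa)$, where $\rho_c$ is explicit and independent of $K$ (Theorem 1). All penalties are admissible exactly when $\kappa\le3$. A second sharp threshold, $\kappa=3+2\sqrt2$, separates guaranteed stability of the filtered path from possible exponential divergence (Theorem 4).

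We also show that the NDR has radius $O(1/\rho)$. This holds globally for one parameter, for $\kappa<3$, and for location and exponential families with any $\kappa$ (Theorem 2). For all remaining models and large $\rho$, it holds on a KLD ball with radius of order $\rho^2$, and this order is optimal (Theorem 3). No third derivatives are required.

Two lines of earlier work are closest to ours. The first concerns score-driven filters. Gorgi et al. (2024) and de Punder et al. (2026) obtain expected improvements for sufficiently small steps. Lange et al. (2026) prove multi-parameter mean-squared contraction of implicit updates for all learning rates, and Donker van Heel et al. (2026) bound the error of the whole filtered path. These two papers use a quadratic penalty, which supplies a norm in which the update is non-expansive. The READY penalty is not quadratic and changes shape with the prediction. Our counterexamples show that their conclusions do not carry over to it in general.

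The second line concerns stochastic optimization. For Euclidean proximal methods, it is standard that the NDR shrinks with the step size and is governed by the gradient variance at the optimum (e.g. Richtárik et al., 2024). We adopt this measure of noise. In exponential families, the READY update is a stochastic mirror descent step (see Le Priol et al., 2021), which Hendrikx (2024) shows to contract in the KLD with reversed arguments. That analysis uses a Bregman structure that general models lack. Our geometric tool is the turning angle of a positive definite matrix (Gustafson, 1968).

Section 2 sets out the framework. Section 3 contains the results on optimality and stability, and Section 4 concludes. Counterexamples and proofs are given in Appendices A and B.

## 2 Methodology

### 2.1 The READY update

Let $y_t$ have true conditional density $p_t^0$. The expectation $\mathbb E_t^0$ is over $y_t\sim p_t^0$, with $p_t^0$ and the past held fixed. The postulated density is $p(\cdot|\theta)$ with $\theta\in\Theta\subseteq\mathbb R^K$. Write $\ell_y(\theta):=-\log p(y|\theta)$ and $\mathcal D(x,\theta):=\mathbb E_x[\ell_y(\theta)-\ell_y(x)]$, where $\mathbb E_x$ integrates against $p(\cdot|x)$. The update and prediction steps are

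$$\theta_{t|t}:=\underset{\theta\in\Theta}{\operatorname{argmin}}\{\ell_{y_t}(\theta)+\rho\,\mathcal D(\theta_{t|t-1},\theta)\},\qquad \theta_{t+1|t}:=\omega+\Phi\theta_{t|t},\tag{1}$$

where $\rho>0$. All derivatives are with respect to $\theta$. A twice continuously differentiable function has *curvature in* $[a,b]$ if the eigenvalues of its Hessian lie in $[a,b]$ everywhere.

**Assumption 1 (Bounded curvature)** *$\Theta=\mathbb R^K$, the postulated densities are positive on a common sample space, and every $\ell_y$ has curvature in $[\alpha,\beta]$, where $\alpha>0$. We put $\kappa:=\beta/\alpha$.*

**Assumption 2 (Pseudo-truth)** *There is a $\theta_t^*$ such that $\mathbb E_t^0[\nabla\ell_{y_t}(\theta_t^*)]=0$ and $s_t^2:=\alpha^{-1}\mathbb E_t^0\|\nabla\ell_{y_t}(\theta_t^*)\|^2<\infty$.*

The update does not depend on the parameterization, so Assumption 1 may be checked in any convenient one. It has the following consequence for the penalty.

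**Lemma 1 (Regularity of the penalty)** *Under Assumption 1, $\mathcal D(x,\cdot)$ has curvature in $[\alpha,\beta]$ for every $x$. With $\mathcal I(x)$ the Fisher information matrix,*

$$\|\nabla^2\mathcal D(x,\theta)-\mathcal I(x)\|\le7\beta^{3/2}\|\theta-x\|.\tag{2}$$

In particular, the update exists and is unique. The bound (2) comes from the fact that densities integrate to one.

### 2.2 Measures of accuracy

We use three losses:

$$\mathcal D_t^*(\theta):=\mathcal D(\theta_t^*,\theta),\qquad \mathcal R_t(\theta):=\mathbb E_t^0[\ell_{y_t}(\theta)-\ell_{y_t}(\theta_t^*)],\qquad \mathcal Q_t(\theta):=\tfrac\alpha2\|\theta-\theta_t^*\|^2.$$

The first is the loss of van Os (2023). The second is the KLD from the true density in excess of its minimum. These two coincide under correct specification, and always in exponential families. All three have curvature in $[\alpha,\beta]$ and minimum zero at $\theta_t^*$.

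Our benchmark is Theorem 1 of van Os (2023). Let $K=1$, let $\ell_{y_t}$ have curvature in $[\alpha_t,\beta_t]$, where these bounds may depend on $y_t$, and let $\mathcal D(\theta_{t|t-1},\cdot)$ have curvature in $[\tilde\alpha_t,\tilde\beta_t]$. Let $\hat\theta_t$ minimize $\ell_{y_t}$. For positive lower bounds and interior solutions, that theorem states

$$\mathbb E_t^0[\mathcal D_t^*(\theta_{t|t})]\le\mathbb E_t^0\Big[\frac{\rho\tilde\beta_t}{\rho\tilde\beta_t+\alpha_t}\Big]\mathcal D_t^*(\theta_{t|t-1})+\mathbb E_t^0\Big[\frac{\beta_t}{\rho\tilde\alpha_t+\beta_t}\mathcal D_t^*(\hat\theta_t)\Big].\tag{3}$$

A bound with slope $\eta<1$ and intercept $N$ guarantees an improvement when the loss exceeds $N/(1-\eta)$. We call this the radius of its NDR. With constant curvature bounds, the radius in (3) is at least $\mathbb E_t^0[\mathcal D_t^*(\hat\theta_t)]$ for every $\rho$. Thus (3) never certifies more accuracy than one observation provides.

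## 3 Theory

### 3.1 Optimality

For $K=1$, the update lies between the prediction and $\hat\theta_t$. For $K\ge2$ this fails, because Hessians turn vectors as well as stretching them. To measure both effects, define

$$\varphi=\varphi(\kappa):=\arcsin\frac{\kappa-1}{\kappa+1},\qquad r(\psi):=\frac{\cos\psi-\sqrt{\cos^2\psi-\cos^2\varphi}}{\cos\varphi}\quad(0\le\psi\le\varphi).$$

Let $\mathcal S_\kappa$ be the set of symmetric matrices with eigenvalues in $[1,\kappa]$. The next lemma is a form of the classical Kantorovich inequality; see Gustafson (1968).

**Lemma 2 (Turning and stretching)** *Let $H\in\mathcal S_\kappa$ and $u\ne0$. The angle $\psi$ between $u$ and $Hu$ satisfies $\psi\le\varphi$ and $\|Hu\|\ge\sqrt\kappa\,r(\psi)\|u\|$. In the plane, the last bound is attained for every $u$, every $\psi\in[0,\varphi]$ and either direction of turning.*

We define the critical penalty as

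$$\rho_c(\kappa):=\inf\Big\{\frac{r(\psi)^2\cos\varphi}{-2\cos(2\psi+\varphi)}\;:\;\frac\pi4-\frac\varphi2<\psi\le\varphi\Big\}.\tag{4}$$

The range of $\psi$ is empty exactly when $\varphi\le\pi/6$. Hence $\rho_c(\kappa)=\infty$ if and only if $\kappa\le3$. Otherwise the infimum is attained and positive. For $\rho<\rho_c(\kappa)$, put

$$\delta:=\frac{1-\rho/\rho_c(\kappa)}{\kappa^3\rho^2}>0.$$

**Lemma 3 (Noise-free update)** *Let $H,G\in\mathcal S_\kappa$ and $Hz=\rho G(x-z)$. Let $F$ have curvature in $[1,\kappa]$ and minimum $F(0)=0$. If $\rho<\rho_c(\kappa)$, then $F(x)\ge(1+\delta)F(z)$.*

*If $\rho>\rho_c(\kappa)$, there are such $H,G,z$ and $x\neq0$ in the plane, and such a quadratic $F$, with $F(z)>F(x)$. If $\rho=\rho_c(\kappa)$, the same holds with $F(z)=F(x)$.*

Our main result shows that this deterministic boundary is also the exact boundary for statistical models.

**Theorem 1 (Exact range of global contraction)** *Fix $\kappa\ge1$ and $\rho>0$.*

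*(i) Let $\rho<\rho_c(\kappa)$ and let Assumptions 1 and 2 hold. For every $K$, every prediction and every $F\in\{\mathcal D_t^*,\mathcal R_t,\mathcal Q_t\}$,*

$$\mathbb E_t^0[F(\theta_{t|t})]\le\frac{2+\delta}{2+2\delta}\,F(\theta_{t|t-1})+\frac{(2+\delta)\kappa}{2\delta(1+\rho)^2}\,s_t^2.\tag{5}$$

*(ii) Let $\rho>\rho_c(\kappa)$ and $K\ge2$. There are a model and a true density satisfying Assumptions 1 and 2, and a sequence of predictions with $\mathcal D_t^*(\theta_{t|t-1})\to\infty$, along which*

$$\lim\frac{\mathbb E_t^0[\mathcal D_t^*(\theta_{t|t})]}{\mathcal D_t^*(\theta_{t|t-1})}>1.$$

*For $\rho=\rho_c(\kappa)$, this limit can be made arbitrarily close to one.*

For $K\ge2$, a slope below one that is valid for the whole model class therefore exists if and only if $\rho<\rho_c(\kappa)$. The value $\kappa=3$ has a simple origin. The likelihood, the penalty and the loss can each turn a direction by $\varphi(3)=30^\circ$, and together these turns make a right angle. Beyond this value the restriction quickly becomes severe: taking $\psi=35^\circ$ in (4) gives $\rho_c(4)<0.9$.

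The same geometry handles restricted parameter spaces and curvature bounds that depend on the observation. The next result does not use Assumptions 1 and 2.

**Proposition 1 (Observation-dependent curvature)** *Take the setting of (3) with a convex $\Theta\subseteq\mathbb R^K$ and with $\theta_{t|t-1},\theta_{t|t},\hat\theta_t,\theta_t^*$ interior. Suppose that $\beta_t/\alpha_t\le\kappa_1$, that $\tilde\beta_t/\tilde\alpha_t\le\kappa_2$, and that $\mathcal D_t^*$ has curvature in $[a,\kappa_3a]$ for some $a>0$. Suppose also that $\sum_i\varphi(\kappa_i)<\pi/2$. With $\chi:=\cos\sum_i\varphi(\kappa_i)$ and $M:=(\kappa_1\kappa_2\kappa_3/\chi)^2$,*

$$\mathbb E_t^0[\mathcal D_t^*(\theta_{t|t})]\le\mathbb E_t^0\Big[\frac{\rho\tilde\beta_t}{\rho\tilde\beta_t+\chi\alpha_t}\Big]\mathcal D_t^*(\theta_{t|t-1})+M\,\mathbb E_t^0\Big[\frac{\beta_t}{\rho\tilde\alpha_t+\beta_t}\mathcal D_t^*(\hat\theta_t)\Big].$$

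*For $K=1$, the conditions involving $\kappa_1,\kappa_2,\kappa_3$ can be dropped and the bound holds with $\chi=M=1$, which is (3).*

### 3.2 Size of the noise-dominated region

The bounds so far hold observation by observation, so they do not exploit that the noise has mean zero. Doing so is not immediate, because the noise is scaled by a matrix that itself depends on the observation. Lemma 1 controls this dependence.

**Theorem 2 (Global contraction to a vanishing NDR)** *Let Assumptions 1 and 2 hold, put $\gamma_0:=(1+\kappa)/\kappa^2$, and consider any of the following cases.*

*(a) $K=1$, $F\in\{\mathcal D_t^*,\mathcal R_t,\mathcal Q_t\}$, $\gamma=\gamma_0$ and $s=s_t$.*

*(b) $\kappa<3$, $F\in\{\mathcal D_t^*,\mathcal R_t\}$, $\gamma=\gamma_0\cos3\varphi$ and $s=s_t$.*

*(c) $\kappa<3+2\sqrt2$, $F=\mathcal Q_t$, $\gamma=\gamma_0\cos2\varphi$ and $s=s_t$.*

*(d) $\kappa$ is arbitrary, $F=\mathcal R_t$, $\gamma=2/\kappa$ and $s^2:=\alpha^{-1}\mathbb E_t^0\sup_\theta\|\nabla\ell_{y_t}(\theta)-\nabla\mathcal R_t(\theta)\|^2<\infty$.*

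*Then, for every $\rho>0$, every $\varepsilon\in(0,1)$ and every prediction,*

$$\mathbb E_t^0[F(\theta_{t|t})]\le\frac{\rho+\varepsilon\gamma}{\rho+\gamma}F(\theta_{t|t-1})+\frac{s^2}{\rho(\rho+\gamma)}\Big[\frac{\kappa^2}2+\frac{544\,\kappa^7(1+s^2)}{(\varepsilon\gamma)^3\rho}\Big].\tag{6}$$

*Conversely, in every model satisfying Assumptions 1 and 2, the prediction $\theta_t^*$ gives $\mathbb E_t^0[F(\theta_{t|t})]\ge s_t^2/(2\kappa^2(1+\rho)^2)$.*

As in (3), the slope in (6) is below one by an amount of order $1/\rho$. The intercept now has the optimal order $\rho^{-2}$, so the NDR has radius $O(1/\rho)$. For the correctly specified model $N(\theta,I_K)$, the exact radius is $K/(4\rho+2)$, while (6) gives $K/(4(1-\varepsilon)\rho)+O(\rho^{-2})$.

Case (d) covers two standard classes in any dimension, subject to Assumption 1. In a natural exponential family, $\nabla\ell_y-\nabla\mathcal R_t$ does not depend on $\theta$, so $s=s_t$. In a location family $\ell_y(\theta)=V(y-\theta)$, the score is $\beta$-Lipschitz in $y$, so $s^2\le2\kappa\beta\operatorname{tr}\operatorname{Var}_t^0(y_t)$. Neither class needs to be correctly specified.

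For the remaining models, contraction can fail only very far from the pseudo-truth.

**Theorem 3 (Contraction for any condition number)** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $\kappa$, such that $\rho\ge C$ and $\mathcal R_t(\theta_{t|t-1})\le c\rho^2$ imply*

$$\mathbb E_t^0[\mathcal R_t(\theta_{t|t})]\le\Big(1-\frac1{\kappa\rho}\Big)\mathcal R_t(\theta_{t|t-1})+C\Big(\frac{s_t^2}{\rho^2}+\frac{s_t^4}{\rho^3}\Big).\tag{7}$$

*The order $\rho^2$ cannot be improved for $\kappa>3+2\sqrt2$ and $K\ge2$. In that case there is a correctly specified model in which, for all large $\rho$, some prediction with $\mathcal R_t(\theta_{t|t-1})=O(\rho^2)$ has $\mathbb E_t^0[\mathcal R_t(\theta_{t|t})]\ge\mathcal R_t(\theta_{t|t-1})+\rho$.*

### 3.3 Stability

A single update may increase the KLD while the filtered path stays under control. The threshold for the path is indeed higher.

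**Theorem 4 (Exact stability threshold)**

*(i) Let Assumptions 1 and 2 hold for all $t$, and let $\|\Phi\|\le1$. Suppose that $\mathbb E\|\theta_{1|0}-\theta_1^*\|^2<\infty$, and that $s_t\le s$ and $\alpha\mathbb E\|\theta_{t+1}^*-\omega-\Phi\theta_t^*\|^2\le\Delta^2$ for constants $s,\Delta$. If $K=1$ or $\kappa\le3+2\sqrt2$, then $\sup_t\mathbb E[\mathcal D_t^*(\theta_{t|t})]<\infty$ for every $\rho>0$. If $K=1$ or $\kappa<3+2\sqrt2$, then for $\rho\ge1$,*

$$\limsup_{t\to\infty}\mathbb E[\mathcal D_t^*(\theta_{t|t})]\le C(\rho^{-1}+\rho^2\Delta^2),\tag{8}$$

*where $C$ depends only on $\kappa$ and $s$.*

*(ii) Let $\kappa>3+2\sqrt2$ and $K\ge2$. There are a model satisfying Assumption 1 and constants $a,\rho_0>0$ with the following property. Let the $y_t$ be i.i.d. with density $p(\cdot|0)$, let $\rho\ge\rho_0$ and $\omega=0$, and let $\Phi\in(0,1]$ be a scalar with $\Phi^2(1+a/\rho)>1$. Then $\mathbb E[\mathcal D_t^*(\theta_{t|t})]$ grows exponentially for some initial value.*

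The constant $3+2\sqrt2$ is familiar as the condition number up to which $GH+HG$ must be positive semidefinite (Strang, 1962), and the boundedness in (i) rests on the same geometry. For small $\Delta$, the choice $\rho=\Delta^{-2/3}$ in (8) gives an error of order $\Delta^{2/3}$. This is the rate known for Euclidean gradient methods under drift (Cutler et al., 2023).

In (ii), the model is correct and the true parameter is constant. With $\Phi=1$, raising the penalty does not restore stability. The cause is that a non-quadratic penalty transforms the score nonlinearly, which can reverse its average direction. Karimireddy et al. (2019) describe a related bias for sign-based gradient methods.

## 4 Conclusion

We have determined when the global contraction of the READY update survives with several time-varying parameters. The critical penalty (4) gives the exact range. One-step contraction and stability are guaranteed for all penalties up to the condition numbers $3$ and $3+2\sqrt2$, respectively. We have also obtained the optimal order of the noise term, and with it a vanishing NDR.

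Two questions remain. First, the example behind Theorem 1(ii) is misspecified. Under correct specification, our results place the threshold for one-step contraction at all penalties in $[3,3+2\sqrt2]$ but do not locate it. Second, like (3), our theory needs strong concavity and so excludes Student's $t$ models.

# Appendix

Throughout, $x:=\theta_{t|t-1}$, $z:=\theta_{t|t}$ and $d:=x-z$. In one-step arguments we drop the index $t$ and write $\mathbb E$ for $\mathbb E_t^0$. Replacing $\theta$ by $\sqrt\alpha(\theta-\theta^*)$, we take $\alpha=1$, $\beta=\kappa$ and $\theta^*=0$. This changes neither the losses nor $s$.

## A Examples

### A.1 A model with three regimes

It suffices to treat $K=2$. For larger $K$, append independent $N(\theta_i,1)$ coordinates whose true and initial parameters are zero. The update then separates, and the new coordinates add a bounded nonnegative amount to the expected loss.

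Fix $\kappa'<\kappa$. Let $g_0,g_1,g_2$ be functions on $\mathbb R^2$ that are positively homogeneous of degree two and 1-strongly convex, with $\kappa'$-Lipschitz gradients. Let $V_j$ be the convolution of $g_j$ with the standard normal density, plus the constant that makes $e^{-V_j}$ a density. Then $V_j$ has curvature in $[1,\kappa']$, and $\nabla V_j-\nabla g_j$ is bounded.

For $y=(j,v)\in\{0,1,2\}\times\mathbb R^2$, define

$$p(y|\theta):=\pi_j(\theta)e^{-V_j(\theta-v)},\qquad\pi_0(\theta):=\frac1{1+\varepsilon^{-1}e^{-\varepsilon\theta_1}},\qquad\pi_j:=q_j(1-\pi_0)\quad(j=1,2),$$

where $q_1,q_2>0$ sum to one. Adding an independent uniform variable to $j$ gives a continuous observation with the same likelihood. Each $-\log\pi_j$ has curvature in $[0,\varepsilon^2/4]$ and a bounded gradient. Assumption 1 thus holds for small $\varepsilon>0$. Note also that $\pi_0(0)\le\varepsilon$.

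Uniformly in $x$ and $\theta$,

$$\nabla\ell_y(\theta)=\nabla g_j(\theta)+O(1+\|v\|),\qquad\nabla\mathcal D(x,\theta)=\sum_i\pi_i(x)\nabla g_i(\theta-x)+O(1).\tag{A.1}$$

The second relation holds because, under $p(\cdot|x)$ and given regime $i$, the vector $x-v$ has density $e^{-V_i}$. Integrating it at $x=0$ gives

$$\mathcal D(0,\theta)=\bar g(\theta)+O(\|\theta\|),\qquad\bar g:=\sum_i\pi_i(0)g_i.\tag{A.2}$$

Let $z^j(x)$ minimize $g_j(\theta)+\rho g_0(\theta-x)$, and put $d^j:=x-z^j(x)$. Strong convexity gives $\|d^j\|\le\kappa\|x\|/(1+\rho)$. On the cone $|x_2|\le x_1$, the product $(1-\pi_0(x))\|x\|$ is bounded. By (A.1), the gradient of the READY objective at $z^j(x)$ is then $O(1+\|v\|+\rho)$. That objective is $(1+\rho)$-strongly convex, so

$$\|z-z^j(x)\|\le C(1+\|v\|)\qquad\text{whenever }|x_2|\le x_1,\tag{A.3}$$

where $C$ depends on the model but not on $x$ or $\rho$.

### A.2 Example 1: Expansion in one step

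Let $\rho\ge\rho_c(\kappa)$. Take $H$, $G$ and $F(\theta)=\frac12\theta'S\theta$ from Lemma 3, rotated and scaled so that the vector $x$ of that lemma is $e_1$. With $\bar z:=(H+\rho G)^{-1}\rho Ge_1$, the ratio $\bar z'S\bar z/e_1'Se_1$ exceeds one if $\rho>\rho_c$ and equals one if $\rho=\rho_c$. Shrink $H,G,S$ slightly toward the identity, so that they lie in $\mathcal S_{\kappa'}$ for some $\kappa'<\kappa$. This changes the ratio arbitrarily little.

Let $g_0,g_1,g_2$ be the quadratics with Hessians $G,S,H$, respectively, and let $q_2=\varepsilon$. Under the true density, let $j=2$ and $v\sim N(v_0,I)$ with $Hv_0=-\nabla\log\pi_2(0)$. Then Assumption 2 holds with $\theta^*=0$.

The Hessian $S_\varepsilon$ of $\bar g$ tends to $S$ as $\varepsilon\to0$. For the predictions $x=ue_1$, (A.3) shows that $z/u\to\bar z$ in $L^2$ as $u\to\infty$. By (A.2),

$$\frac{\mathbb E[\mathcal D^*(z)]}{\mathcal D^*(x)}\to\frac{\bar z'S_\varepsilon\bar z}{e_1'S_\varepsilon e_1}.$$

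Choosing $\varepsilon$ small proves Theorem 1(ii).

### A.3 Example 2: Divergence under correct specification

*Construction.* Choose $\kappa'\in(3+2\sqrt2,\kappa)$, so that $\varphi':=\varphi(\kappa')>\pi/4$. We measure polar angles from $e_1$. By Lemma 2, some $H_+\in\mathcal S_{\kappa'}$ maps $e_1$ to polar angle $\varphi'$. Let $n_+$ be the unit vector at polar angle $\nu:=3\varphi'/2-\pi/4\in(0,\pi/2)$, and put $G_+:=I+(\kappa'-1)n_+n_+'$.

We have $\tan(2\varphi'-\nu)=\sqrt{\kappa'}$ and $\tan(\varphi'-\nu)=1/\sqrt{\kappa'}$, so $G_+$ maps polar angle $2\varphi'$ to $\varphi'$. Hence $T_+:=G_+^{-1}H_+$ maps $e_1$ to polar angle $2\varphi'\in(\pi/2,\pi)$. Its first diagonal entry is therefore negative, while its trace is positive. Let $H_-,G_-,n_-,T_-$ be the mirror images in the first axis. Then

$$\tfrac12(T_++T_-)=\operatorname{diag}(-a_1,a_2),\qquad a_1,a_2>0.$$

Let $\Pi$ be the projection onto the convex cone generated by $n_+$ and $n_-$. The function $\frac12\|\Pi(\cdot)\|^2$ is convex with 1-Lipschitz gradient $\Pi$. We may therefore take

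$$g_0(\theta):=\tfrac12\|\theta\|^2+\tfrac{\kappa'-1}2\|\Pi(-\theta)\|^2,\qquad g_1(\theta):=\tfrac12\theta'H_+\theta,\qquad g_2(\theta):=\tfrac12\theta'H_-\theta,$$

with $q_1=q_2=\frac12$ and true density $p(\cdot|0)$.

*Average step.* Since $0<2\varphi'-\nu<\pi/2$, any $w$ with polar angle near $\pm2\varphi'$ has $\Pi w=n_\pm n_\pm'w$, and so $\nabla g_0(-w)=-G_\pm w$. For some $c\in(0,1]$, all $x$ in the cone $\mathcal K:=\{|x_2|\le cx_1\}$ and all large $\rho$, the vectors $(\rho G_\pm+H_\pm)^{-1}H_\pm x$ have such polar angles. They satisfy the first-order conditions for $d^1$ and $d^2$, and hence equal them. Regime 0 has probability at most $\varepsilon$. Thus, on $\mathcal K$,

$$\mathbb E[d^j]=\rho^{-1}\big\{\operatorname{diag}(-a_1,a_2)x+O\big((\varepsilon+\rho^{-1})\|x\|\big)\big\},\tag{A.4}$$

where $c$ and the implied constant do not depend on $\varepsilon$ or $\rho$.

*Divergence.* Let $U(\theta):=(\theta_1)_+^2-\theta_2^2/c^2$, which has a Lipschitz gradient, and let $W:=\max\{U,0\}$. On $\mathcal K$,

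$$-\langle\nabla U(x),\operatorname{diag}(-a_1,a_2)x\rangle\ge2a_1x_1^2.$$

Fix $\varepsilon$ small and $\rho_0\ge1$ large. For $\rho\ge\rho_0$, (A.4) and $\|d^j\|\le\kappa\|x\|/\rho$ give $\mathbb E[U(z^j(x))]\ge U(x)+a_1x_1^2/\rho$. Put $a:=a_1/2$. Using (A.3) and then Young's inequality,

$$\mathbb E[W(z)]\ge U(x)+a_1x_1^2/\rho-C(1+x_1)\ge(1+a/\rho)W(x)-C'\rho.$$

The inequality between the outer terms also holds outside $\mathcal K$, where $W(x)=0$.

Let $\Lambda:=\Phi^2(1+a/\rho)>1$. Since $W(\Phi z)=\Phi^2W(z)$,

$$\mathbb E[W(\theta_{t+1|t})]\ge\Lambda\,\mathbb E[W(\theta_{t|t-1})]-C'\rho.$$

If $W(\theta_{1|0})>C'\rho/(\Lambda-1)$, this sequence is at least a positive multiple of $\Lambda^t$. Finally, $\mathcal D^*(\theta_{t|t})\ge\frac12\|\theta_{t|t}\|^2\ge\frac12W(\theta_{t+1|t})$, which proves Theorem 4(ii).

*One step.* Let $x=ue_1$ with $u>0$. By symmetry, $\nabla\bar g(x)=c_0x$ with $c_0\in[1,\kappa]$. For $\varepsilon$ small and $\rho_0$ large, convexity and (A.4) give $\mathbb E[\bar g(z^j(x))]\ge\bar g(x)+au^2/\rho$. By (A.2) and (A.3),

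$$\mathbb E[\mathcal D^*(z)]\ge\mathcal D^*(x)+au^2/\rho-C(1+u).$$

Here $\mathcal R=\mathcal D^*$. Taking $u$ to be a large constant multiple of $\rho$ proves the last claim of Theorem 3.

## B Proofs

Let $\xi:=\nabla\ell_y(0)$. Let $H$ be the average Hessian of $\ell_y$ on the segment from $0$ to $z$, and $G$ that of $\mathcal D(x,\cdot)$ on the segment from $x$ to $z$. Once Lemma 1 is proved, we have $H,G\in\mathcal S_\kappa$ and

$$\nabla\ell_y(z)=\xi+Hz=\rho Gd,\qquad\|G-\mathcal I(x)\|\le4\kappa^{3/2}\|d\|,\qquad\|d\|\le\frac{\|\xi\|+\kappa\|x\|}\rho.\tag{B.1}$$

These follow from the first-order condition, from (2), and from strong convexity of the READY objective, respectively. We also use the standard inequalities

$$\|\theta\|^2\le2F(\theta)\le\kappa\|\theta\|^2,\qquad2F(\theta)\le\|\nabla F(\theta)\|^2\le2\kappa F(\theta),\tag{B.2}$$

valid for any $F$ with curvature in $[1,\kappa]$ and minimum $F(0)=0$.

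### B.1 Lemma 1

Smoothness gives $p(y|\theta+w)\ge p(y|\theta)\exp(-w'\nabla\ell_y(\theta)-\beta\|w\|^2/2)$. Integrating over $y$,

$$\mathbb E_\theta[\exp(-w'\nabla\ell_y(\theta))]\le\exp(\beta\|w\|^2/2)\qquad\text{for all }w.$$

For a unit vector $u$, the variable $X_u:=u'\nabla\ell_y(\theta)$ is therefore sub-Gaussian, with $\mathbb E_\theta X_u=0$, $\mathbb E_\theta X_u^2\le\beta$ and $\mathbb E_\theta X_u^4\le16\beta^2$. Convexity gives $p(y|\theta+w)\le p(y|\theta)\exp(\|w\|\|\nabla\ell_y(\theta)\|)$. Together with the exponential moments and the bounded Hessian, this justifies the differentiations under the integral below.

First, $\nabla^2\mathcal D(x,\theta)=\mathbb E_x[\nabla^2\ell_y(\theta)]$, which gives the curvature bounds. Differentiating $\mathbb E_\theta[\nabla\ell_y(\theta)]=0$ gives $\mathcal I(\theta)=\mathbb E_\theta[\nabla^2\ell_y(\theta)]$.

The derivative of $u'\mathcal I(\theta)u=\mathbb E_\theta X_u^2$ along a unit vector $w$ is

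$$2\mathbb E_\theta[X_u\,u'\nabla^2\ell_y(\theta)w]-\mathbb E_\theta[X_u^2X_w].$$

By Cauchy-Schwarz, its absolute value is at most $6\beta^{3/2}$. Hence $\|\mathcal I(\theta)-\mathcal I(x)\|\le6\beta^{3/2}\|\theta-x\|$.

Integrating the bound $\mathbb E_\theta|X_u|\le\sqrt\beta$ along the segment from $x$ to $\theta$ gives $\int|p(y|\theta)-p(y|x)|\,dy\le\sqrt\beta\|\theta-x\|$. Hence $\|\nabla^2\mathcal D(x,\theta)-\mathcal I(\theta)\|\le\beta^{3/2}\|\theta-x\|$. Adding the two bounds proves (2). ∎

### B.2 Lemma 2

The matrix $(H-I)(\kappa I-H)$ is positive semidefinite, so

$$\|Hu\|^2-(1+\kappa)u'Hu+\kappa\|u\|^2\le0.$$

Equivalently, $Hu$ lies in the ball whose diameter joins $u$ and $\kappa u$. Put $m:=\|Hu\|/(\sqrt\kappa\|u\|)$. Since $\cos\varphi=2\sqrt\kappa/(1+\kappa)$, the inequality reads $m+1/m\le2\cos\psi/\cos\varphi$. This gives $\psi\le\varphi$ and $m\ge r(\psi)$.

In the plane, take $H=I+(\kappa-1)nn'$. As the unit vector $n$ rotates, $Hu$ traces the entire boundary circle, which proves attainment. ∎

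### B.3 Lemma 3

The cases $\kappa=1$ and $z=0$ are immediate. Otherwise we rescale so that $\|z\|=1$; the map $F\mapsto\lambda^{-2}F(\lambda\,\cdot)$ preserves the assumptions. Let $\tau$ be the angle between $z$ and $d=\rho^{-1}G^{-1}Hz$.

*Step 1: possible steps.* We have

$$(\log r)'(\psi)=\frac{\sin\psi}{\sqrt{\cos^2\psi-\cos^2\varphi}}\ge\tan\psi,\tag{B.3}$$

so $\log r$ is increasing and convex. Apply Lemma 2 to $H$ and then to $\kappa G^{-1}\in\mathcal S_\kappa$, with turning angles $\psi_1$ and $\psi_2$. This gives $\tau\le\psi_1+\psi_2$ and $\rho\|d\|\ge r(\psi_1)r(\psi_2)$. Therefore

$$\tau\le2\varphi,\qquad\rho\|d\|\ge r(\tau/2)^2.\tag{B.4}$$

In the plane, the second bound is attained for each $\tau\in[0,2\varphi]$, by turning twice through $\tau/2$ in the same direction.

*Step 2: quadratic losses.* For $S\in\mathcal S_\kappa$, we have $x'Sx-z'Sz=(2z+d)'Sd$. The elements of $\mathcal S_\kappa$ are the matrices $\frac{\kappa+1}2(I+N\sin\varphi)$ with $N$ symmetric and $\|N\|\le1$. Hence

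$$\min_{S\in\mathcal S_\kappa}(x'Sx-z'Sz)=\tfrac{\kappa+1}2\big\{(2z+d)'d-\|2z+d\|\|d\|\sin\varphi\big\},$$

with the minimum attained at a reflection $N$. The vector $2z+d$ has component $2\cos\tau+\|d\|$ along $d$, and a component of length $2\sin\tau$ orthogonal to $d$. The minimum thus has the same sign as

$$\|d\|+2\cos\tau-2\sin\tau\tan\varphi=\|d\|+\frac{2\cos(\tau+\varphi)}{\cos\varphi}.\tag{B.5}$$

Now put $\psi=\tau/2$ in (4). If $\rho\le\rho_c$, then (B.5) is nonnegative for every $d$ satisfying (B.4). If $\rho>\rho_c$, it is negative for the step that attains (B.4) at the minimizing $\psi$. If $\rho=\rho_c$, it is zero for that step. Since $\tau<\pi$ ensures $x\ne0$, this proves the second part of the lemma.

*Step 3: general losses.* We claim that $\rho\le\rho_c$ implies $F(x)\ge F(z)$. Suppose instead that $F(x)<F(z)$. We contradict Step 2 in each of two cases.

First let $x'z<0$. By (B.2), $\|x\|^2<\kappa$. For $\tau'\in[0,\tau]$, let $d(\tau')$ be the vector in the plane of $z$ and $d$, on the same side of $z$ as $d$, with angle $\tau'$ to $z$ and length $\|d\|\,r(\tau'/2)^2/r(\tau/2)^2$. Each $d(\tau')$ satisfies (B.4). By continuity, $\tilde x:=z+d(\tau')$ is orthogonal to $z$ for some $\tau'$.

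The component of $d(\tau')$ orthogonal to $z$ increases with $\tau'$. Indeed, by (B.3) its logarithmic derivative is at least $\tan(\tau'/2)+\cot\tau'=1/\sin\tau'$. Hence $\|\tilde x\|\le\|x\|$. The matrix $S=I+(\kappa-1)zz'$ now gives $\tilde x'S\tilde x<\kappa=z'Sz$, contradicting Step 2.

Next let $x'z\ge0$. We use conjugate functions, in the spirit of Taylor et al. (2017). The function $h:=(F-\frac12\|\cdot\|^2)/(\kappa-1)$ is convex and 1-smooth with minimum $h(0)=0$. Its conjugate $h^*$ is therefore 1-strongly convex, with $h^*(0)=0$ and $h^*\ge\frac12\|\cdot\|^2$.

Write $\nabla h(z)=qn$ with $q\ge0$ and $\|n\|=1$, and put $a:=n'z$ and $b:=n'x$. For $\lambda\in[0,1]$,

$$h(z)=qa-h^*(qn),\qquad h(x)\ge\lambda qb-h^*(\lambda qn),\qquad h^*(\lambda qn)\le\lambda h^*(qn)-\tfrac12\lambda(1-\lambda)q^2.$$

Combining these with $h^*(qn)\ge q^2/2$ yields

$$h(z)-h(x)\le\big(qa-\tfrac12q^2\big)-\big(\lambda qb-\tfrac12\lambda^2q^2\big).$$

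If $b\le q$, choose $\lambda q=b_+$, so that the right side is at most $(a_+^2-b_+^2)/2$. If $b>q$, choose $\lambda=1$. The right side is then $q(a-b)$, which is at most $(a_+^2-b_+^2)/2$ when $a\ge b$ and at most zero otherwise. In that last case, replace $n$ by $0$. Since $F(x)<F(z)$, we obtain in all cases an $n$ with $\|n\|\le1$ and

$$\|x\|^2+(\kappa-1)(n'x)_+^2<\|z\|^2+(\kappa-1)(n'z)_+^2.$$

If $n'x<0$, replace $n$ by its projection onto the orthogonal complement of $x$. This leaves the left side unchanged, and it does not decrease $n'z$ because $x'z\ge0$. Then $S=I+(\kappa-1)nn'$ gives $x'Sx<z'Sz$, again contradicting Step 2.

*Step 4: the margin.* Let $\rho<\rho'<\rho_c$ and $\lambda:=\rho/\rho'$. Step 3 applies to the point $z+\lambda d$ with penalty $\rho'$. Together with strong convexity, it gives

$$F(z)\le F(z+\lambda d)\le(1-\lambda)F(z)+\lambda F(x)-\tfrac12\lambda(1-\lambda)\|d\|^2.$$

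Hence $F(x)\ge F(z)+\frac12(1-\lambda)\|d\|^2$. Moreover, $\|d\|^2\ge\|z\|^2/(\kappa\rho)^2\ge2F(z)/(\kappa^3\rho^2)$. Letting $\rho'\uparrow\rho_c$ completes the proof. ∎

### B.4 Theorem 1

With $H,G$ from (B.1), put $z_0:=(H+\rho G)^{-1}\rho Gx$. Then

$$Hz_0=\rho G(x-z_0),\qquad\|z-z_0\|=\|(H+\rho G)^{-1}\xi\|\le\frac{\|\xi\|}{1+\rho}.\tag{B.6}$$

Lemma 3 gives $F(z_0)\le F(x)/(1+\delta)$. By (B.2), $\sqrt F$ is Lipschitz with constant $\sqrt{\kappa/2}$. Therefore

$$\sqrt{F(z)}\le\sqrt{\frac{F(x)}{1+\delta}}+\sqrt{\frac\kappa2}\,\frac{\|\xi\|}{1+\rho}.$$

Squaring with $(a+b)^2\le(1+\delta/2)a^2+(1+2/\delta)b^2$ and taking expectations gives (5). Part (ii) was proved in Appendix A.2. ∎

### B.5 Proposition 1

Here we only translate $\theta^*$ to zero. Write $F:=\mathcal D^*$, and let $H$ now be the average Hessian of $\ell_y$ between $\hat\theta$ and $z$. As in van Os (2023), the first-order condition is $\rho d=T(z-\hat\theta)$ with $T:=G^{-1}H$.

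Let $c$ be $\chi$ times the smallest singular value of $T$. Then $\chi\alpha_t/\tilde\beta_t\le c\le\beta_t/\tilde\alpha_t$ and $\|T\|/c\le\kappa_1\kappa_2/\chi$. The gradient $\nabla F(z)$ is an average Hessian of $F$ applied to $z$, so three applications of Lemma 2 give

$$\langle\nabla F(z),Tz\rangle\ge\chi\|\nabla F(z)\|\|Tz\|\ge c\langle\nabla F(z),z\rangle.$$

Put $u:=T\hat\theta/c$. By convexity,

$$\rho(F(x)-F(z))\ge\langle\nabla F(z),\rho d\rangle\ge c\langle\nabla F(z),z-u\rangle.$$

The curvature bounds on $F$ give

$$\langle\nabla F(z),z-u\rangle\ge F(z)+\tfrac a2\|z\|^2-\kappa_3a\|z\|\|u\|\ge F(z)-\tfrac a2\kappa_3^2\|u\|^2\ge F(z)-MF(\hat\theta).$$

For $K=1$, take $c=T$ instead. Then $u=\hat\theta$, and convexity alone gives $\langle\nabla F(z),z-u\rangle\ge F(z)-F(\hat\theta)$. In either case,

$$F(z)\le\frac\rho{\rho+c}F(x)+\frac c{\rho+c}MF(\hat\theta).$$

Inserting the bounds on $c$ and taking expectations completes the proof. ∎

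### B.6 Theorem 2

*Step 1: signal and noise.* Write $\nabla\ell_y(\theta)=h(\theta)+e(\theta)$, with $e(\theta):=\xi$ in cases (a)–(c) and $e:=\nabla\ell_y-\nabla\mathcal R$ in case (d). In all cases $e$ is $\kappa$-Lipschitz, $e(0)=\xi$ and $\mathbb E[e(x)]=0$. Furthermore, $\bar e:=\sup_\theta\|e(\theta)\|$ satisfies $\mathbb E[\bar e^2]=s^2$. We claim that

$$\langle\nabla F(z),G^{-1}h(z)\rangle\ge\gamma F(z).\tag{B.7}$$

In case (d), $h=\nabla F$, so the left side is at least $\|\nabla F(z)\|^2/\kappa\ge2F(z)/\kappa$.

In cases (a), (b) and (c), $h(z)=Hz$. The angle between the two vectors in (B.7) is at most $0$, $3\varphi$ and $2\varphi$, respectively. Also $\|G^{-1}Hz\|\ge\|z\|/\kappa$, and

$$\|\nabla F(z)\|\|z\|\ge\langle\nabla F(z),z\rangle\ge F(z)+\tfrac12\|z\|^2\ge(1+1/\kappa)F(z).$$

This proves (B.7).

*Step 2: one-step inequality.* Strong convexity gives $F(x)\ge F(z)+\langle\nabla F(z),d\rangle+\frac12\|d\|^2$. Substitute $d=\rho^{-1}G^{-1}(h(z)+e(z))$ in the inner product. In the term containing $e(z)$, replacing $\nabla F(z)$ by $\nabla F(x)$ costs at most

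$$\kappa\|d\|\bar e/\rho\le\tfrac12\|d\|^2+\kappa^2\bar e^2/(2\rho^2).$$

With (B.7), this gives

$$\Big(1+\frac\gamma\rho\Big)\mathbb E[F(z)]\le F(x)+\frac{\kappa^2s^2}{2\rho^2}+\frac B\rho,\qquad B:=\|\nabla F(x)\|\,\big\|\mathbb E[G^{-1}e(z)]\big\|.\tag{B.8}$$

*Step 3: the bias.* The vector $\mathcal I(x)^{-1}e(x)$ has mean zero. By (B.1),

$$\|G^{-1}e(z)-\mathcal I(x)^{-1}e(x)\|\le\min\{2\bar e,\;(4\kappa^{3/2}\bar e+\kappa)\|d\|\}.$$

Put $q:=(4\kappa^{3/2}s+\kappa)/\rho$, $f:=F(x)$ and $g:=\varepsilon\gamma\le2$. Cauchy-Schwarz, (B.1) and (B.2) give

$$B\le\sqrt{2\kappa f}\,\min\{2s,\;q(s+\kappa\sqrt{2f})\}.$$

If $q\le g/(4\kappa^{3/2})$, the second entry of the minimum yields

$$B\le\tfrac12gf+qs\sqrt{2\kappa f}\le gf+\kappa q^2s^2/g.$$

Otherwise, the first entry yields

$$B\le gf+2\kappa s^2/g\le gf+32\kappa^4q^2s^2/g^3.$$

Since $g\le2$, the last bound holds in both cases. We insert it in (B.8) and use $q^2\le17\kappa^3(1+s^2)/\rho^2$, which gives (6).

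For the lower bound, let $x=0$. Then (B.1) gives $\|\xi\|\le\kappa(1+\rho)\|z\|$, while $F(z)\ge\frac12\|z\|^2$. ∎

### B.7 Theorem 3

Put $u:=\|\nabla\mathcal R(x)\|$ and $m^2:=\mathbb E\|d\|^2$. By (B.2), $\|x\|\le u$. By (B.1), $m\le(s+\kappa u)/\rho$ and

$$\mathcal I(x)d=\rho^{-1}\nabla\ell_y(x)+\rho^{-1}\big(\nabla\ell_y(z)-\nabla\ell_y(x)\big)+(\mathcal I(x)-G)d.$$

Hence $\mathbb E[d]$ is within $\kappa m/\rho+4\kappa^{3/2}m^2$ of $\rho^{-1}\mathcal I(x)^{-1}\nabla\mathcal R(x)$. Smoothness of $\mathcal R$ then gives

$$\begin{aligned}\mathbb E[\mathcal R(z)]&\le\mathcal R(x)-\frac{u^2}{\kappa\rho}+\frac{\kappa um}\rho+4\kappa^{3/2}um^2+\frac{\kappa m^2}2\\&\le\mathcal R(x)-\frac{u^2}{\kappa\rho}+\frac{C_0}{\rho^2}\big(s^2+us^2+u^2+u^3\big),\end{aligned}$$

where $C_0$ depends only on $\kappa$.

Young's inequality gives $C_0us^2/\rho^2\le u^2/(4\kappa\rho)+\kappa C_0^2s^4/\rho^3$. By (B.2), $u^2\le2\kappa c\rho^2$. For $c$ small and $C$ large, we thus also have $C_0(u^2+u^3)/\rho^2\le u^2/(4\kappa\rho)$. The remaining negative term is $-u^2/(2\kappa\rho)\le-\mathcal R(x)/(\kappa\rho)$, which proves (7). Optimality of the radius was shown in Appendix A.3. ∎

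### B.8 Theorem 4

Let $u_t^2:=\mathbb E\|\theta_{t|t}-\theta_t^*\|^2$, so that $\mathbb E[\mathcal D_t^*(\theta_{t|t})]\le\kappa u_t^2/2$. The prediction error at time $t+1$ has $L^2$ norm at most $u_t+\Delta$.

If $\kappa\le3+2\sqrt2$, then $2\varphi\le\pi/2$. By Lemma 2, the vectors $z_0$ and $x-z_0$ in (B.6) then have a nonnegative inner product. The same is true if $K=1$. Since $\|x-z_0\|\ge\|z_0\|/(\kappa\rho)$, it follows that

$$\|z_0\|\le\zeta\|x\|,\qquad\zeta:=\big(1+(\kappa\rho)^{-2}\big)^{-1/2}<1.$$

By (B.6) and Minkowski's inequality, $u_1<\infty$ and $u_{t+1}\le\zeta(u_t+\Delta)+s$. Hence $u_t$ is bounded.

For (8), apply case (a) or (c) of Theorem 2 with $F=\mathcal Q_t$ and $\varepsilon=\frac12$. For $\rho\ge1$, the slope is at most $1-\vartheta$ with $\vartheta:=\gamma/(6\rho)$. Therefore

$$u_{t+1}^2\le(1-\vartheta)(u_t+\Delta)^2+C_1\rho^{-2}\le(1-\vartheta/2)u_t^2+2\Delta^2/\vartheta+C_1\rho^{-2},$$

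where $C_1$ depends only on $\kappa$ and $s$. Iterating gives $\limsup_tu_t^2\le4\Delta^2/\vartheta^2+2C_1/(\vartheta\rho^2)$, which is (8). Part (ii) was proved in Appendix A.3. ∎
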